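# The optimal information complexity of proper VC learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Wang [HW26] show that, in the realizable case, a majority vote learns every class of VC-dimension $d$ with error $O(d/n)$ and evaluated conditional mutual information (eCMI) $O(d)$. We determine how much of this guarantee survives when the learner must output a single member of the class. Let $L=\ln(en/d)$. In the worst case over classes, the least information with which a proper learner reaches training error $\varepsilon$ is
$$\Theta\Big(d+\min\Big\{dL,\ \frac{d^2L^2}{\varepsilon n}\Big\}\Big).$$
For $dL\ll\varepsilon n\ll dL^2$ we also find the leading constant: the answer is $(1+o(1))\,d^2L^2/(4\pi^2\varepsilon n)$ nats. In particular, information $O(d)$ forces error of order $dL^2/n$, a full logarithm above the optimal error of proper learning. The lower bounds hold for distributional eCMI. The matching upper bounds hold for the worst-case CMI of the entire output hypothesis.

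## 1 Introduction

In realizable PAC learning, a learner sees $n$ independent examples labeled by an unknown member of a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and must predict the label of a new example. The learner is *proper* if its output always belongs to $\mathcal H$. Throughout, $d$ is the VC-dimension of $\mathcal H$, $n\ge d\ge1$, and
$$L=\ln(en/d).$$
The best expected error is of order $d/n$ for unrestricted learners [HLW94]. For proper learners it is of order $dL/n$ in the worst case over classes [BHMZ20].

**Generalization with Conditional Mutual Information.** Steinke and Zakynthinou [SZ20a] arrange $2n$ examples in $n$ pairs and train on one random member of each pair. The CMI of a learner is the information that its output carries about these choices. The eCMI counts only the information in its $2n$ losses. They gave a consistent proper learner with CMI $O(d\log n)$ and asked whether $O(d)$ is possible [SZ20b]. Hanneke and Wang [HW26] obtained eCMI $O(d)$ together with error $O(d/n)$. Their learner is a Majority-of-5, and so it is improper.

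**Proper Learning and Related Work.** Haghifam, Dziugaite, Moran and Roy [HDMR20, HDMR21] proved that proper learners cannot always combine bounded CMI, or bounded eCMI, with training error $O(d/n)$. Such a learner would generalize faster than the proper rate $dL/n$. Their argument constrains the *sum* of the information and the number of training errors, so it gives nothing once the allowed error is a large multiple of $dL/n$. It leaves open whether the theorem of Hanneke and Wang has a proper analogue, with information $O(d)$ at the optimal proper rate.

Tradeoffs between accuracy and CMI are known for convex losses [ADH+24, Yue26]. A squared logarithm also appears in lower bounds for replicable agnostic selection among $m$ hypotheses [BGH+23, NSS27]. There the VC-dimension is itself of order $\log m$. Here the data are realizable, and the squared logarithm appears already at VC-dimension one.

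**Main Result.** We show that there is no such proper analogue, and we find the whole tradeoff (Theorems 2.2 and 2.3). The quantity that is constrained is the *product* of the information and the number of training errors, and its optimal value is asymptotically $(dL/2\pi)^2$.

| Training error $\varepsilon$ | Optimal information of a proper learner |
|---|---|
| $\varepsilon\lesssim dL/n$ | $\Theta(dL)$ |
| $dL/n\ll\varepsilon\ll dL^2/n$ | $(1+o(1))\,d^2L^2/(4\pi^2\varepsilon n)$ |
| from $dL^2/n$ up to a small constant | $\Theta(d)$ |

Thus the learner of Steinke and Zakynthinou is optimal up to constants among all proper learners that attain the proper rate. At information $O(d)$, voting improves the error by a factor of order $L^2$.

**Overview of Techniques.** The lower bound is a form of the winner's curse. We use a product of singleton classes, a standard source of lower bounds for proper learning [BHMZ20]. The new ingredient is a prior on the point masses under which a point that looks light is, at every scale, heavier than it looks by a prescribed number of standard deviations. The principle that selection bias requires information is due to Russo and Zou [RZ16]. Posterior means were used to prove lower bounds for private selection by Steinke and Ullman [SU17]. The additive term $d$ comes from a Ramsey argument in the style of [ALMM19, LM20].

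The upper bound samples from a Gibbs distribution on the label patterns of the sample. Gibbs distributions and empirical covers are classical tools [Cat07, XR17]. We represent each pattern by its first hypothesis in a well-order, as in [SZ20a], and bound the CMI one swap at a time, as in [HDMR21]. The edge density of the one-inclusion graph [HLW94] shows that the choice of representatives costs only $O(d)$. A random, data-dependent temperature then gives the optimal constant.

## 2 Preliminaries

### 2.1 CMI and evaluated CMI

Let $\mathcal Z=\mathcal X\times\{0,1\}$ and $\tilde z\in\mathcal Z^{2n}$. Let $\sigma(i)$ be uniform on $\{i,i+n\}$, independently for $i\in[n]$. The training sample is $\tilde z_\sigma=(\tilde z_{\sigma(i)})_{i\le n}$, and the other $n$ examples are called ghosts. We write $\vec\ell(h,\tilde z)\in\{0,1\}^{2n}$ for the vector of 0-1 losses of $h$.

**Definition 2.1.** For a randomized learner $A$, a distribution $\mathcal D$, and $\tilde Z\sim\mathcal D^{2n}$, set
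$$\mathrm{eCMI}_{\mathcal D}(A)=I\big(\vec\ell(A(\tilde Z_\sigma),\tilde Z);\sigma\mid\tilde Z\big),\qquad \mathrm{CMI}(A)=\sup_{\tilde z\text{ realizable}}I\big(A(\tilde z_\sigma);\sigma\big).$$
The learner is *$\varepsilon$-accurate* if its expected training error rate on $S\sim\mathcal D^n$ is at most $\varepsilon$ for every realizable $\mathcal D$.

Suprema over $\mathcal D$ always range over realizable distributions. By data processing, $\sup_{\mathcal D}\mathrm{eCMI}_{\mathcal D}(A)\le\mathrm{CMI}(A)$. The worst-case eCMI of [HW26] and the supremum of the distributional CMI both lie between these two quantities. We call any of the four the *information* of $A$.

### 2.2 Generalization from eCMI

We use the Donsker–Varadhan inequality in the following form. If $\sigma'$ is an independent copy of $\sigma$, then
$$I(W;\sigma)\ge\mathbb E f(W,\sigma)-\ln\mathbb E\,e^{f(W,\sigma')}.\tag{1}$$
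Let $U$ and $V$ count the errors of the output on the training and ghost examples. Since $e^{1/3}+e^{-2/3}\le2$, applying (1) given $\tilde Z$ to $f=(V-2U)/3$ and to $f=(U-2V)/3$ gives
$$\mathbb EV\le2\,\mathbb EU+3\,\mathrm{eCMI}_{\mathcal D}(A),\qquad \mathbb EU\le2\,\mathbb EV+3\,\mathrm{eCMI}_{\mathcal D}(A).\tag{2}$$
The first inequality is the generalization bound used in [SZ20a, HW26].

### 2.3 Standard facts

- **Sauer–Shelah lemma.** $\mathcal H$ has at most $(en/d)^d=e^{dL}$ label patterns on $n$ points.
- **Edge density** [HLW94]. A set $P\subseteq\{0,1\}^n$ of VC-dimension at most $d$ contains at most $d|P|$ unordered pairs at Hamming distance one.
- **Poisson approximation** [BH84]. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ is at most $p$.

### 2.4 Our Contributions

Let $\mathcal I(d,n,\varepsilon)$ be the supremum, over classes of VC-dimension $d$, of the infimum of the information of $\varepsilon$-accurate proper learners. The results below hold for each of the four notions of information. We prove the lower bounds for the smallest notion and the upper bounds for the largest.

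**Theorem 2.2.** There are universal constants $c,C>0$ such that, for all $d\ge1$, $n\ge Cd$ and $0\le\varepsilon\le c$,
$$c\Big(d+\min\Big\{dL,\frac{d^2L^2}{\varepsilon n}\Big\}\Big)\le\mathcal I(d,n,\varepsilon)\le C\Big(d+\min\Big\{dL,\frac{d^2L^2}{\varepsilon n}\Big\}\Big).$$
For $\varepsilon=0$ the minimum is $dL$.

**Theorem 2.3.** Along any sequence of parameters with $\varepsilon n/(dL)\to\infty$ and $\varepsilon n/(dL^2)\to0$,
$$\mathcal I(d,n,\varepsilon)=(1+o(1))\,\frac{d^2L^2}{4\pi^2\,\varepsilon n}.$$

**Corollary 2.4.** Every class has a proper learner with CMI at most $6d$ and expected true error $O(dL^2/n)$. Conversely, fix $\beta\ge1$ and let $n/d$ be large in terms of $\beta$. There is a class of VC-dimension $d$ such that, in the worst case over realizable distributions:

1. every proper learner with information at most $\beta d$ has expected true error $\Omega_\beta(dL^2/n)$;
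2. every proper learner with expected true error at most $\beta dL/n$ has information $\Omega_\beta(dL)$.

### 2.5 Notation

Logarithms are natural, and $x_+=\max\{x,0\}$. The sample $s$ with its $i$-th example removed is $s^{-i}$. As usual we suppress measurability issues. The classes in our lower bounds are countable.

Let $\mathrm{JS}(P,Q)=\frac12\mathrm{KL}(P\|\frac{P+Q}2)+\frac12\mathrm{KL}(Q\|\frac{P+Q}2)$. This is the mutual information between a fair bit and a draw from $P$ or $Q$ according to that bit. It is jointly convex and at most $\ln2$. For distributions with the same finite support,
$$\mathrm{JS}(P,Q)\le\frac18\sum_h\big(P(h)-Q(h)\big)\ln\frac{P(h)}{Q(h)}.\tag{3}$$
To see this, put $w=P(h)+Q(h)$ and $t=(P(h)-Q(h))/w$. Then $h$ contributes $\frac w4\sum_{k\ge1}\frac{t^{2k}}{k(2k-1)}$ to the left side and $\frac w4\sum_{k\ge1}\frac{t^{2k}}{2k-1}$ to the right side.

## 3 Our Approach

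### 3.1 A hard class and a prior

For $N\ge2$, let $\mathcal X=([d]\times[N])\cup\{\star\}$. We call $\{r\}\times[N]$ the $r$-th *row*. The class $\mathcal H_{d,N}$ consists of the functions
$$h_a(r,j)=\mathbb 1[a_r=j],\qquad h_a(\star)=0,\qquad a\in[N]^d.$$
Its VC-dimension is $d$. Given a nonnegative table $m=(m_{rj})$ with sum at most $n$, let $\mathcal D_m$ put mass $m_{rj}/n$ on $(r,j)$ and the remaining mass on $\star$, with every label equal to $0$. This distribution is realizable if every row of $m$ contains a zero.

For parameters $1\le\alpha\le M$, define
$$\varphi(x)=\int_0^x2\sqrt{\alpha\Big(\frac1t-\frac1M\Big)}\,dt,\qquad 0\le x\le M.$$
Since $\int_0^1\sqrt{(1-t)/t}\,dt=\pi/2$, we have $\varphi(M)=\pi\sqrt{\alpha M}$. Our prior for one entry of $m$ is the probability measure
$$\mu\ \propto\ \delta_0+e^{\varphi(x)}\,\mathbb 1[0<x\le M]\,dx.$$
It satisfies
$$\mu(\{0\})\ge\big(1+Me^{\pi\sqrt{\alpha M}}\big)^{-1}.\tag{4}$$

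### 3.2 A Gibbs learner on label patterns

Now let $\mathcal H$ be any class, and fix a well-order $\prec$ on it. For a sample $s$, let $G(s)$ contain the $\prec$-first hypothesis for each label pattern that $\mathcal H$ realizes on the points of $s$. A hypothesis that is first for its pattern remains first when points are added, so $G(s^{-i})\subseteq G(s)$. Let $\mathrm{err}_s(h)$ be the number of errors of $h$ on $s$.

> **Algorithm 1: Gibbs$(s,\lambda)$**
>
> 1. Compute $F_s(\lambda)=\ln\sum_{h\in G(s)}e^{-\lambda\,\mathrm{err}_s(h)}$.
> 2. Return $h\in G(s)$ with probability $P_{s,\lambda}(h)=e^{-\lambda\,\mathrm{err}_s(h)-F_s(\lambda)}$.

### 3.3 Proof Overview

**Gaps cost information.** A proper learner for $\mathcal H_{d,N}$ selects one point in each row. Suppose a selected point appears $u$ times in the training sample and $v$ times among the ghosts. Section 4 shows that the learner pays about
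$$\psi(u,v)=\frac{(v-u)_+^2}{2(u+v)},\qquad\psi(0,0)=0,$$
and that these costs add over rows. For fixed $u\ge0$, the function $\psi(u,\cdot)$ is convex and nondecreasing on $[0,\infty)$, and $\psi(u,v)\le v/2$.

**Every small count is misleading.** Under $\mu$, selecting a point seen $u<M$ times costs about $\alpha(1-u/M)$ (Section 5). So a learner that averages at most $M/2$ errors per row pays about $\alpha/2$ per row. By (4), a row is likely to contain a zero as long as $\pi\sqrt{\alpha M}$ is a little below $\ln N\approx L$. The product $(\alpha/2)(M/2)$ can therefore be made about $L^2/(4\pi^2)$.

**A matching learner.** If Algorithm 1 makes $E(\lambda)$ errors on average, its CMI is at most about $O(d)+\lambda^2E(\lambda)/4$ for small $\lambda$. The Sauer–Shelah lemma gives $\int_0^\infty E(\lambda)\,d\lambda\le dL$. Section 7 draws $\lambda$ at random, favoring values at which $E(\lambda)$ is small.

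## 4 Reduction to generalization gaps

For an output $h_a$, let $U_r$ and $V_r$ count the training and ghost examples at the point $(r,a_r)$. The number of training errors is $\sum_rU_r$.

**Lemma 4.1.** For every proper learner $A$ for $\mathcal H_{d,N}$, every realizable $\mathcal D_m$, and every $0<\gamma\le1/4$,
$$\mathrm{eCMI}_{\mathcal D_m}(A)\ge(1-\gamma)\sum_{r=1}^d\mathbb E\,\psi(U_r,V_r)-\frac d2\ln\frac1\gamma.$$

*Proof.* Fix the supersample. The loss vector determines the disjoint sets
$$O_r=\{i\in[2n]:\ x_i\text{ lies in row }r\text{ and has loss }1\}.$$
Let $\xi_i=-1$ if index $i$ is selected for training, and $\xi_i=1$ otherwise. Put $T_r=|O_r|^{-1/2}\sum_{i\in O_r}\xi_i$, with $T_r=0$ if $O_r$ is empty. Then $\psi(U_r,V_r)=(T_r)_+^2/2$.

Now fix the loss vector, and define $\xi'$ and $T'$ in the same way from an independent copy $\sigma'$. For $\theta\in[0,\infty)^d$ we can write $\theta\cdot T'=\sum_{i\le2n}w_i\xi_i'$, where $w_i\ge0$ and $\sum_iw_i^2\le|\theta|^2$. This sum equals $\sum_{i\le n}(w_i-w_{i+n})\xi_i'$, in which the signs are independent. Since $(w_i-w_{i+n})^2\le w_i^2+w_{i+n}^2$ and $\cosh x\le e^{x^2/2}$,
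$$\mathbb E\prod_{r}e^{\theta_rT_r'-\theta_r^2/2}\le1.\tag{5}$$

Let $g$ be a centered Gaussian with variance $(1-\gamma)/\gamma$. We claim that for every real $t$,
$$\mathbb E\,e^{g_+t-g_+^2/2}\ge\sqrt\gamma\,e^{(1-\gamma)t_+^2/2}.$$
If $t\ge0$, the left side is at least $\mathbb E\,e^{gt-g^2/2}$, which equals the right side. If $t<0$, the left side is at least $\Pr(g\le0)=1/2\ge\sqrt\gamma$.

Average (5) over independent $\theta_r$, each distributed as $g_+$. This gives
$$\mathbb E\exp\Big((1-\gamma)\sum_r(T_r')_+^2/2\Big)\le\gamma^{-d/2}.$$
Apply (1) and average over the supersample. ∎

## 5 Guarantee on the gap of a selected point

We first study a single point with a Poisson count. We then transfer the estimate to whichever point the learner selects.

### 5.1 The posterior mean

**Lemma 5.1.** Let $X\sim\mu$, let $Y\sim\mathrm{Poi}(X)$ given $X$, and put $b(u)=\mathbb E[X\mid Y=u]$. For every integer $u\ge0$,
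$$\frac{\psi(u,b(u))}{\alpha}+\frac{\min\{u,M\}}{M}\ge1-\frac2{\sqrt\alpha}-2\sqrt{\frac\alpha M}.$$

*Proof.* The claim is trivial for $u\ge M$, so let $u<M$. On $(0,M]$, the posterior has density proportional to $e^{f(x)}$, where $f(x)=u\ln x-x+\varphi(x)$. The derivative
$$f'(x)=u/x+\varphi'(x)-1$$
decreases strictly from $+\infty$ to $u/M-1<0$. Let $x_*$ be its zero, and put $\alpha_*=\alpha(1-x_*/M)$. The equation $f'(x_*)=0$ reads
$$x_*-u=2\sqrt{\alpha_*x_*}.\tag{6}$$

Both $\sqrt x\cdot u/x$ and $\sqrt x\,\varphi'(x)$ are nonincreasing. Hence, for $0<x<x_*$,
$$f'(x)\ge\sqrt{x_*/x}-1\ge\frac{x_*-x}{2x_*}.$$
Condition further on $0<X<x_*$. By the last display, the density of $y=x_*-X$ divided by $e^{-y^2/(4x_*)}$ is nonincreasing on $(0,\infty)$. So $y$ is stochastically dominated by $|\mathcal N(0,2x_*)|$, and its mean is at most $\sqrt{2x_*}$.

The posterior has an atom at zero only if $u=0$. In that case $f\ge f(0)=0$ on $(0,x_*)$, so the atom has probability at most $1/(1+x_*)$. Therefore, for every $u<M$,
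$$x_*-b(u)\le\sqrt{2x_*}+\frac{x_*}{1+x_*}\le2\sqrt{x_*}.$$

Suppose that $\alpha_*>1$, and put $b'=x_*-2\sqrt{x_*}\le b(u)$. By (6), we have $b'-u=2\sqrt{x_*}(\sqrt{\alpha_*}-1)>0$ and $u+b'\le2x_*$. Thus
$$\psi(u,b(u))\ge\psi(u,b')\ge(\sqrt{\alpha_*}-1)^2\ge\alpha_*-2\sqrt\alpha.$$
If $\alpha_*\le1$, the final bound holds because its right side is negative. In both cases,
$$\frac{\psi(u,b(u))}\alpha\ge1-\frac{x_*}M-\frac2{\sqrt\alpha}.$$
By (6) we also have $u/M\ge x_*/M-2\sqrt{\alpha/M}$. Adding the two inequalities proves the lemma. ∎

### 5.2 From one point to the learner

**Lemma 5.2.** There is a universal $L_0$ with the following property. Let $L\ge L_0$ and $N=\lfloor n/(dL^6)\rfloor$. Let $A$ be an $\varepsilon$-accurate proper learner for $\mathcal H_{d,N}$, and put $I=\sup_{\mathcal D}\mathrm{eCMI}_{\mathcal D}(A)$. If
$$1\le\alpha\le M,\qquad \pi\sqrt{\alpha M}\le L-10\ln L,\qquad 0<\gamma\le\tfrac14,$$
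then
$$\frac{I/d+\frac12\ln(1/\gamma)}{(1-\gamma)\alpha}+\frac{\varepsilon n}{dM}\ \ge\ 1-\frac2{\sqrt\alpha}-2\sqrt{\frac\alpha M}-\frac1L.\tag{7}$$

*Proof.* The assumptions give $M\le L^2$. Draw the entries of $m$ independently from $\mu$, and then replace each row that has no zero by the all-zero row. The rows remain independent, and $\mathcal D_m$ is always realizable. Its mass outside $\star$ is at most $dNM/n\le L^{-4}$.

For large $L$ we have $N\ge e^L/(6L^6)$, and (4) gives $\mu(\{0\})\ge L^8e^{-L}/2$. So a given row is replaced with probability at most $e^{-L^2/12}$.

Run $A$ on a sample from $\mathcal D_m$, let $h_a$ be its output, and define
$$\Psi_r=\frac{\psi(U_r,m_{r,a_r})}\alpha+\frac{\min\{U_r,M\}}M\in[0,1+L^2].$$
Given $m$, the training sample and $a$, the ghost count $V_r$ has mean $m_{r,a_r}$. By Jensen's inequality, $\mathbb E\psi(U_r,m_{r,a_r})\le\mathbb E\psi(U_r,V_r)$. Also $\sum_r\mathbb EU_r\le\varepsilon n$. Lemma 4.1, averaged over $m$, now shows that $\frac1d\sum_r\mathbb E\Psi_r$ is at most the left side of (7). It remains to bound each $\mathbb E\Psi_r$ from below.

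Let $Y_{rj}$ be the number of training examples at $(r,j)$. Given the table $Y$, the sample is a uniformly random arrangement of known examples, whatever $m$ is. Hence $a$ is a randomized function of $Y$ alone. Extend this function arbitrarily to tables whose sum exceeds $n$. Note that $U_r=Y_{r,a_r}$, so $\Psi_r$ is a function of $(m,Y,a)$.

Fix $r$, and change the experiment in two ways.

1. Given $m$, draw the entries of $Y$ as independent Poisson variables with means given by $m$. This changes the law of their sum from binomial to Poisson, and it leaves their conditional law given the sum unchanged. By Poisson approximation, the cost in total variation is at most $L^{-4}$.
2. Draw row $r$ of $m$ from $\mu^N$, with no replacement step. The cost is at most $e^{-L^2/12}$.

For large $L$, these changes alter $\mathbb E\Psi_r$ by at most $(1+L^2)(L^{-4}+e^{-L^2/12})\le1/L$.

In the new experiment, the pairs $(m_{rj},Y_{rj})$ for $j\in[N]$ are independent copies of the pair in Lemma 5.1, and they are independent of the other rows. Therefore
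$$\mathbb E[m_{r,a_r}\mid Y,a]=b(Y_{r,a_r}).$$
By Jensen's inequality and Lemma 5.1, the new expectation of $\Psi_r$ is at least $1-2/\sqrt\alpha-2\sqrt{\alpha/M}$. This proves (7). ∎

## 6 Evaluated CMI of proper threshold learners

Lemma 5.2 gives nothing when $\varepsilon n\gg dL^2$. In this section we show that a proper learner still needs information $\Omega(d)$, however large the sample is.

**Lemma 6.1.** There are universal $c,C>0$ and, for each $d$, a class of VC-dimension $d$ with the following property. If $n\ge Cd$ and $\varepsilon\le c$, then every $\varepsilon$-accurate proper learner has $\mathrm{eCMI}_{\mathcal D}(A)\ge0.03\,d$ for some realizable $\mathcal D$.

*Proof.* On $([d]\times\mathbb N)\cup\{\star\}$, take the functions $h_t(r,x)=\mathbb 1[x\ge t_r]$ with $h_t(\star)=0$, for $t\in\mathbb N^d$.

Fix $\eta>0$. The *type* of a sample and a test point records their rows, the sample labels, the positions of $\star$, and the relative order of their integer coordinates. There are finitely many types. By the infinite Ramsey theorem, there is an infinite set $B\subseteq\mathbb N$ such that, whenever the integer coordinates are distinct elements of $B$, the type determines up to $\eta$ the probability that $A$ predicts $1$.

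Choose $B_1<\dots<B_d$ in $B$, all of the same large even size, and put $\omega=1/200$. Let $\mathcal D$ place mass $1-\omega$ on $\star$ and spread mass $\omega$ uniformly on $\bigcup_r\{r\}\times B_r$. The upper half of each $B_r$ has label $1$, and all other points have label $0$.

Two indices of the supersample are *neighbors* if their points are consecutive in the same row. A *switch* is a pair of neighbors that receive different predictions. The supersample and the loss vector determine the switches. Let $\mathcal E$ be the event that:

1. the integer coordinates in the supersample are distinct;
2. no pair $\{i,i+n\}$ is a pair of neighbors;
3. at least $d/2$ rows contain a switch;
4. no switch consists of two ghosts.

Condition 1 fails with arbitrarily small probability when the sets $B_r$ are large. We bound the probability that it holds and another condition fails.

For condition 2, suppose that $k$ supersample points differ from $\star$. By exchangeability, two consecutive ones have indices of the form $\{i,i+n\}$ with probability $1/(2n-1)$. So the failure probability is at most $\mathbb E(k-1)_+/(2n-1)\le\omega$.

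For condition 3, the number of training examples with a given row and label is binomial with mean $\tau=\omega n/(2d)$. By Chebyshev's inequality, it is below $\tau/2$ with probability at most $4/\tau$. A row without a switch either has such a small count or contains at least $\tau/2$ training errors. The expected number of rows without a switch is thus at most $8d/\tau+2\varepsilon n/\tau$. By Markov's inequality, the failure probability is at most $32d/(\omega n)+8\varepsilon/\omega$.

For condition 4, two neighboring ghosts have the same type with respect to the training sample. Their probabilities of being labeled $1$ differ by at most $\eta$. The output is monotone in each row, so they form a switch with probability at most $\eta$. The failure probability is at most $2n\eta$.

For suitable $c$, $C$ and $\eta$, we conclude that $\Pr(\mathcal E)\ge0.98$.

Now replace $\sigma$ by an independent copy, keeping the supersample and the loss vector. Under conditions 1–3 there are at least $d/2$ disjoint switches. Each involves two different swap variables, and so shares a variable with at most two other switches. We can therefore choose $k_0=\lceil d/6\rceil$ switches with no variable in common. Each of these consists of two ghosts with probability $1/4$, independently. So $\mathcal E$ now has probability at most $(3/4)^{k_0}$.

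The eCMI is the KL divergence between these two joint laws. The binary entropy of $0.98$ is below $0.1$, so data processing gives
$$\mathrm{eCMI}_{\mathcal D}(A)\ge0.98\,k_0\ln\tfrac43-0.1\ge0.18\,k_0\ge0.03\,d.\qquad∎$$

## 7 CMI of the Gibbs learner

In this section $\mathcal H$ is an arbitrary class of VC-dimension $d$, all samples are realizable, and $K=dL$.

Let $E_s(\lambda)$ be the expected number of training errors under $P_{s,\lambda}$. The function $F_s$ is convex, with $F_s'=-E_s$. Realizability and the Sauer–Shelah lemma give $0\le F_s(\lambda)\le K$ for $\lambda\ge0$. Hence
$$\lambda E_s(\lambda)\le F_s(0)-F_s(\lambda)\le K.\tag{8}$$
Since the swaps are independent, the chain rule gives, for any output $W$,
$$I(W;\sigma)\le\sum_{i=1}^nI\big(W;\sigma(i)\mid(\sigma(k))_{k\ne i}\big).\tag{9}$$
So it suffices to compare samples that differ in one position.

### 7.1 The cost of one swap

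Define
$$\nu_i(s,\lambda)=P_{s,\lambda}\big(G(s)\setminus G(s^{-i})\big),\qquad p_i(s,\lambda)=P_{s,\lambda}(h\text{ errs on }s_i).$$
Then $\sum_ip_i(s,\lambda)=E_s(\lambda)$.

**Lemma 7.1.** For $\lambda\ge0$, we have $\sum_i\nu_i(s,\lambda)\le e^\lambda d$ and $\nu_i(s,\lambda)\le e^\lambda/(1+e^\lambda)$.

*Proof.* Put $w(h)=e^{-\lambda\,\mathrm{err}_s(h)}$. Join two members of $G(s)$ by an edge if their patterns differ in exactly one position.

Let $h\in G(s)\setminus G(s^{-i})$, and let $h'\in G(s^{-i})$ agree with $h$ on $s^{-i}$. Then $h'\prec h$, and $\{h,h'\}$ is an edge in direction $i$. An edge determines its direction and its later endpoint, so different pairs $(h,i)$ give different edges. Moreover, $w(h)\le e^\lambda\min\{w(h),w(h')\}$.

Apply the edge density bound to $\{h\in G(s):w(h)>t\}$ and integrate over $t>0$. This gives
$$\sum_{\text{edges }\{h,h'\}}\min\{w(h),w(h')\}\le d\sum_{h\in G(s)}w(h),$$
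which proves the first claim. For fixed $i$, the map $h\mapsto h'$ is injective into $G(s^{-i})$. Hence $\nu_i\le e^\lambda(1-\nu_i)$, which is the second claim. ∎

Set
$$\chi_i(s,\lambda)=2\ln2\cdot\nu_i(s,\lambda)+\tfrac14\lambda^2e^{2\lambda}\,p_i(s,\lambda).$$
For $0\le\lambda\le1$, Lemma 7.1 gives
$$\sum_i\chi_i(s,\lambda)\le4d+\tfrac14\lambda^2e^{2\lambda}E_s(\lambda).\tag{10}$$

**Lemma 7.2.** If $s^0$ and $s^1$ agree outside position $i$, then
$$\mathrm{JS}(P_{s^0,\lambda},P_{s^1,\lambda})\le\tfrac12\big(\chi_i(s^0,\lambda)+\chi_i(s^1,\lambda)\big).$$

*Proof.* Let $R$ be the Gibbs distribution of the $n-1$ common examples, and let $\ell_b(h)$ be the loss of $h$ on the $i$-th example of $s^b$. For $t\in[0,1]$, let $R_t$ be the distribution proportional to $R\,e^{-\lambda((1-t)\ell_0+t\ell_1)}$. Then $e^{-\lambda}R\le R_t\le e^\lambda R$.

For $b\in\{0,1\}$, conditioning $P_{s^b,\lambda}$ on the support of $R$ gives $R_b$. With $\nu=\max_b\nu_i(s^b,\lambda)$, it follows that $P_{s^b,\lambda}\ge(1-\nu)R_b$. By joint convexity,
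$$\mathrm{JS}(P_{s^0,\lambda},P_{s^1,\lambda})\le\nu\ln2+(1-\nu)\,\mathrm{JS}(R_0,R_1).$$
Up to an additive constant, $\ln(R_0/R_1)=\lambda(\ell_1-\ell_0)$. So (3) gives
$$\mathrm{JS}(R_0,R_1)\le\frac\lambda8\big(\mathbb E_{R_0}-\mathbb E_{R_1}\big)[\ell_1-\ell_0]=\frac{\lambda^2}8\int_0^1\mathrm{Var}_{R_t}(\ell_1-\ell_0)\,dt.$$
The variance is at most $\mathbb E_{R_t}[\ell_0+\ell_1]\le e^{2\lambda}(\mathbb E_{R_0}\ell_0+\mathbb E_{R_1}\ell_1)$. Finally, $(1-\nu)\mathbb E_{R_b}\ell_b\le p_i(s^b,\lambda)$ and $\nu\le\nu_i(s^0,\lambda)+\nu_i(s^1,\lambda)$. Combining these bounds proves the lemma. ∎

### 7.2 A fixed temperature

**Lemma 7.3.** For $0<\lambda\le1$, Algorithm 1 makes at most $K/\lambda$ training errors in expectation on every realizable sample, and its CMI is at most $4d+2\lambda K$.

*Proof.* The error bound is (8). By (9) and Lemma 7.2, the information on a supersample $\tilde z$ is at most $\mathbb E\sum_i\chi_i(\tilde z_\sigma,\lambda)$. Now apply (10), (8) and $e^2/4<2$. ∎

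### 7.3 A data-dependent temperature

Fix $0<\gamma<1$. For $\eta>0$ and $J\in\mathbb N$, put $t_j=j\eta$ and $\rho_j=(1+t_j^2)^{-2}$. We have
$$\int_0^\infty\frac{dt}{(1+t^2)^2}=\int_0^\infty\frac{t^2\,dt}{(1+t^2)^2}=\frac\pi4,\qquad\int_0^\infty\frac{dt}{1+t^2}=\frac\pi2.$$
By approximating these integrals with Riemann sums over $j=1,\dots,J$, we can choose $\eta$ and $J$, depending only on $\gamma$, so that
$$\max\Big\{\eta\sum_j\rho_j,\ \eta\sum_jt_j^2\rho_j\Big\}\le\frac{1+\gamma}\pi\Big(\eta\sum_j\sqrt{\rho_j}\Big)^2.\tag{11}$$

> **Algorithm 2: TunedGibbs$(s,\lambda,\gamma)$**
>
> 1. Let $\lambda_j=\lambda t_j$ for $j=0,\dots,J$.
> 2. Let $\Delta_j(s)=F_s(\lambda_{j-1})-F_s(\lambda_j)+\gamma K/J$ for $j=1,\dots,J$.
> 3. Draw $j\in[J]$ with probability $q_s(j)$ proportional to $\rho_j/\Delta_j(s)$.
> 4. Return Gibbs$(s,\lambda_j)$.

**Lemma 7.4.** Suppose that $\lambda>0$ and $\lambda_J\le\gamma$. On every realizable sample, Algorithm 2 makes at most $(1+\gamma)^2K/(\pi\lambda)$ training errors in expectation. Its CMI is at most
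$$\frac{16J(J+1)}\gamma+e^{16J/(\gamma K)}\Big(4d+e^{2\gamma}(1+\gamma)^2\,\frac{\lambda K}{4\pi}\Big).$$

*Proof.* We first bound the errors. Convexity gives $E_s(\lambda_j)\le\Delta_j/(\lambda\eta)$, and telescoping gives $\sum_j\Delta_j\le(1+\gamma)K$. By the Cauchy–Schwarz inequality,
$$\sum_j\frac{\rho_j}{\Delta_j}\ge\frac{(\sum_j\sqrt{\rho_j})^2}{(1+\gamma)K},\qquad\text{and hence}\qquad q_s(j)E_s(\lambda_j)\le\frac{(1+\gamma)K}{\lambda}\cdot\frac{\eta\rho_j}{(\eta\sum_k\sqrt{\rho_k})^2}.$$
Together with (11), this yields
$$\sum_jq_s(j)E_s(\lambda_j)\le\frac{(1+\gamma)^2K}{\pi\lambda},\qquad\sum_jq_s(j)\lambda_j^2E_s(\lambda_j)\le\frac{(1+\gamma)^2\lambda K}{\pi}.\tag{12}$$
The first inequality is the claimed error bound.

Next we show that $q_s$ is stable. Abbreviate $\nu_i=\nu_i(s,\lambda_j)$ and $p_i=p_i(s,\lambda_j)$. From the definitions,
$$1-\nu_i\le e^{F_{s^{-i}}(\lambda_j)-F_s(\lambda_j)}\le1+(e^{\lambda_j}-1)p_i.$$
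Since $\lambda_j\le1$, Lemma 7.1 gives $\nu_i\le3/4$. So the two values of $F$ differ by at most $2\max\{\nu_i,\lambda_jp_i\}$. Put
$$u_i(s)=\max_{0\le j\le J}|F_s(\lambda_j)-F_{s^{-i}}(\lambda_j)|.$$
Then $u_i(s)\le2$. By Lemma 7.1 and (8),
$$\sum_iu_i(s)\le(J+1)(2ed+2K)\le8(J+1)K.\tag{13}$$
Let $s^0$ and $s^1$ agree outside position $i$. Their values of $\Delta_j$ differ by at most $2(u_i(s^0)+u_i(s^1))$, and both values are at least $\gamma K/J$. Normalization at most doubles a bound on logarithmic ratios, so
$$\kappa:=\max_j\Big|\ln\frac{q_{s^0}(j)}{q_{s^1}(j)}\Big|\le\frac{4J}{\gamma K}\big(u_i(s^0)+u_i(s^1)\big)\le\frac{16J}{\gamma K}.\tag{14}$$

Finally, apply (9) to $W=(j,h)$. Fix all swaps except the $i$-th, and let $s^0,s^1$ be the two possible samples. By (3), the information that $j$ carries about this swap is
$$\mathrm{JS}(q_{s^0},q_{s^1})\le\kappa/4.$$
By (13) and (14), these terms contribute at most $16J(J+1)/\gamma$ to (9).

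Let $\bar P_j$ be the average of $P_{s^0,\lambda_j}$ and $P_{s^1,\lambda_j}$. Mutual information is at most the expected KL divergence to any reference distribution. So the further information carried by $h$ is at most
$$\frac12\sum_{b,j}q_{s^b}(j)\,\mathrm{KL}(P_{s^b,\lambda_j}\|\bar P_j)\le\sum_j\max_bq_{s^b}(j)\,\mathrm{JS}(P_{s^0,\lambda_j},P_{s^1,\lambda_j})\le\frac{e^\kappa}2\sum_{b,j}q_{s^b}(j)\,\chi_i(s^b,\lambda_j),$$
where the last step uses Lemma 7.2. With $S=\tilde z_\sigma$, these terms contribute at most
$$e^{16J/(\gamma K)}\;\mathbb E\sum_jq_S(j)\sum_i\chi_i(S,\lambda_j)$$
to (9). The lemma follows from (10) and the second inequality in (12). ∎

## 8 Proof of the Main Theorems

*Proof of Theorem 2.2.* We begin with the upper bound. If $\varepsilon n\ge dL$, apply Lemma 7.3 with $\lambda=dL/(\varepsilon n)$. The learner is $\varepsilon$-accurate and has CMI at most $4d+2d^2L^2/(\varepsilon n)$. If $\varepsilon n<dL$, return the $\prec$-first consistent hypothesis, as in [SZ20a]. The output lies in $G(\tilde z)$, so the CMI is at most $d\ln(2en/d)\le2dL$.

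For the lower bound, put
$$M=\max\{4\varepsilon n/d,\ 10L\},\qquad\alpha=\frac{L^2}{16M}.$$
Then $d\alpha\ge\frac1{160}\min\{dL,\ d^2L^2/(\varepsilon n)\}$. If $\alpha<100$, this minimum is $O(d)$, and Lemma 6.1 proves the claim.

Otherwise, apply Lemma 5.2 with $\gamma=1/4$. Its hypotheses hold for large $L$, because $\pi\sqrt{\alpha M}=\pi L/4$ and $\alpha/M\le1/1600$. Assuming also that $L\ge10$, we obtain
$$\frac{I/d+\ln2}{3\alpha/4}\ge1-\frac15-\frac1{20}-\frac1{10}-\frac14=\frac25.$$
Hence
$$I\ge d\alpha/4\qquad\text{whenever }\alpha\ge100.\tag{15}$$
This is also at least $25d$, which completes the proof. ∎

*Proof of Theorem 2.3.* The assumptions imply that $L\to\infty$ and that $d=o(d^2L^2/(\varepsilon n))$. Fix $0<\gamma\le1/4$.

For the lower bound, apply Lemma 5.2 with
$$M=\frac{2\varepsilon n}d,\qquad\alpha=\frac{(L-10\ln L)^2}{\pi^2M}.$$
Then $\alpha\to\infty$, $\alpha/M\to0$ and $\varepsilon n/(dM)=1/2$. So (7) gives
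$$I\ge(1-\gamma-o(1))\,\frac{d\alpha}2=(1-\gamma-o(1))\,\frac{d^2L^2}{4\pi^2\varepsilon n}.$$

For the upper bound, run Algorithm 2 with $\lambda=(1+\gamma)^2dL/(\pi\varepsilon n)$. Since $\lambda\to0$, Lemma 7.4 eventually applies. The learner is $\varepsilon$-accurate, and its CMI is at most
$$\big(e^{2\gamma}(1+\gamma)^4+o(1)\big)\,\frac{d^2L^2}{4\pi^2\varepsilon n}.$$
Letting $\gamma\to0$ proves the theorem. ∎

*Proof of Corollary 2.4.* Lemma 7.3 with $\lambda=1/L$ gives CMI at most $6d$ and training error at most $dL^2/n$. The first inequality in (2) then bounds the true error.

For the converse, use the class in Lemma 5.2, which depends only on $d$ and $n$. By the second inequality in (2), a learner with worst-case expected true error $\varepsilon'$ is $\varepsilon$-accurate for $\varepsilon=2\varepsilon'+3I/n$. Define $\alpha$ from this $\varepsilon$ as in the proof of Theorem 2.2.

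If $I\le\beta d$, then (15) forces $\alpha\le\max\{100,4\beta\}$. For large $L$ this implies $\varepsilon n=\Omega_\beta(dL^2)$, and hence $\varepsilon'=\Omega_\beta(dL^2/n)$.

If $\varepsilon'\le\beta dL/n$, then either $I\ge dL$ or $\varepsilon n\le(2\beta+3)dL$. In the second case $\alpha=\Omega_\beta(L)$, and (15) gives $I=\Omega_\beta(dL)$. ∎

## 9 Conclusions

We have determined the information complexity of proper learning in the realizable case, up to constants at every small accuracy and with the exact leading constant in the intermediate range. The $O(d)$ guarantee of Hanneke and Wang extends to proper learners, even for CMI, at error of order $d\ln^2(n/d)/n$ and at no smaller order. For proper learners, CMI and eCMI have the same worst-case complexity, as do their distributional and distribution-free versions.

Our bounds do not identify the leading constant when $\varepsilon n=O(dL)$ or $\varepsilon n=\Omega(dL^2)$. They also do not decide whether an improper learner can combine CMI $O(d)$ with error $O(d/n)$.
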